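\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{hypo}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\est}{\operatorname{est}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\enc}[1]{\langle #1\rangle}

\title{One State per Bit:\\ Conditional Lower Bounds on Current-State Opacity,\\ Tight up to Polynomial Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system is current-state opaque if an observer can never be sure that the system is in a secret state. For an automaton with $n$ states, the subset construction decides this property in time $O^*(2^n)$. Balun, Masopust, and Osi\v{c}ka excluded time $O^*(2^{n/(2+\eps)})$, for unbounded alphabets, under the Strong Exponential Time Hypothesis, which has since been reported to be false. We give a conditional lower bound that matches $2^n$ up to polynomial factors and does not use that hypothesis. For partially observed deterministic automata, the subset construction can be beaten by a superpolynomial factor if and only if the $O^*(2^s)$-time simulation of nondeterministic machines with $s$ bits of memory can. Such a speed-up, for unbounded alphabets, would imply that NEXP is not contained in non-uniform $\mathrm{NC}^1$. A speed-up for three events, or for binary nondeterministic automata, already carries over to all such machines on inputs of length at most $s$. As a by-product, we obtain the corresponding conditional bounds for universality of nondeterministic automata, and we show unconditionally that the shortest string rejected by a binary $n$-state automaton can have length $2^n/n^{O(1)}$.
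\end{abstract}

\section{Introduction}

Many requirements in privacy and security say that an outsider who watches a system should not learn too much about it. \emph{Opacity} is a general way to state such requirements. An intruder knows a model of the system and sees some of its events. The system is opaque if every observation that is consistent with a secret also has a non-secret explanation. The secret may concern the current state, the initial state, a recent state, or the whole behaviour; Jacob et al.~\cite{JLF} survey the resulting notions.

For finite automata, the standard test of current-state opacity explores the sets of states that the intruder considers possible. It takes time $O^*(2^n)$ for $n$ states. The problem is PSPACE-complete, but this says little about the exponent. The classical simulation of space-bounded machines by nondeterministic automata, due to Meyer and Stockmeyer~\cite{MS}, spends a machine-dependent number of states on every tape cell.

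More precise bounds were derived from the Exponential Time Hypothesis (ETH) and its strong form (SETH)~\cite{IP}. Fernau and Krebs~\cite{FK} excluded time $2^{o(n)}$ for universality of nondeterministic automata under ETH. The closest work to ours is that of Balun, Masopust, and Osi\v{c}ka~\cite{BMO}, whose main theorem excludes time $O^*(2^{n/(2+\eps)})$ for current-state opacity under SETH. Their automaton is nondeterministic, has two states per variable, and has a growing alphabet. They asked whether the base $\sqrt2$ can be raised and whether the alphabet can be fixed.

A third question has arisen since. Preprints that began to appear in October 2026 report that ETH, and hence SETH, is false~\cite{OpenAI,Ring}; see also~\cite{MIT}. None of our proofs uses these reports. If they are correct, however, a better base under SETH would exclude nothing, and one has to ask which assumption the cost of opacity verification really depends on.

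In this paper, we identify that assumption for deterministic automata with unobservable events. Consider a nondeterministic machine with a read-only input, $s$ bits of memory, and logarithmic scratch space. Searching its configuration graph takes time $O^*(2^s)$. We simulate the machine by an automaton with $s$ states plus a logarithmic number of further states, and we give a converse simulation. As a result, the two problems have the same time complexity up to polynomial factors (Theorem~\ref{main}). Unless the search of configuration graphs can always be accelerated by a superpolynomial factor, opacity cannot be verified in time $O^*(1.99^n)$, nor in time $O^*(2^{n-\sqrt n})$, nor even in time $O^*(2^n/n^{\log\log n})$. For machines whose input has length $O(s\log s)$, the automaton has a fixed alphabet. For inputs of length at most $s$, two observable events and one unobservable event suffice. The lower bounds extend to the five other notions of opacity considered in~\cite{BMO} (Corollary~\ref{others}).

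We then relate these bounds to satisfiability (Theorem~\ref{sat}). Any superpolynomial speed-up for unbounded alphabets implies $\mathrm{NEXP}\not\subseteq\mathrm{NC}^1$, which to our knowledge is open. Any base below two for binary nondeterministic automata gives the same base for satisfiability of circuits of polynomially subquadratic size and polynomially sublinear depth. The latter result contains the main theorem of~\cite{BMO} as a special case. Table~\ref{table} compares the bounds.

As a by-product, we obtain the corresponding conditional bounds for universality, inclusion, and equivalence (Corollary~\ref{univ}), and an unconditional bound on the length of shortest counterexamples (Corollary~\ref{length}).

Several ingredients are borrowed. An absorbing non-secret state that punishes wrong moves is used in~\cite{BMO}. To store a bit in a single state, we keep count of the zeros in the memory. This is the idea of Berger's codes~\cite{Berger} and of the counting argument of Immerman~\cite{Imm} and Szelepcs\'enyi~\cite{Sze}. We store the input in permutations by means of the Lehmer code~\cite{Lehmer}. Consequences of faster algorithms for complexity classes were studied for the intersection of automata by Karakostas et al.~\cite{KLV} and by de Oliveira Oliveira and Wehar~\cite{OW}. Deriving circuit lower bounds from small speed-ups follows Williams~\cite{Wil} and Abboud et al.~\cite{AHVW}.

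\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Automata & Running time & Consequence & Reference\\
\midrule
NFA, any alphabet & $O^*(2^{n/(2+\eps)})$ & SETH fails & \cite{BMO}\\
\midrule
DFA, any alphabet & $O^*(2^n/n^{\omega(1)})$ & CGH fails (and conversely) & Theorem~\ref{main}\\
DFA, any alphabet & $O^*(2^n/n^{\omega(1)})$ & $\mathrm{NEXP}\not\subseteq\mathrm{NC}^1$ & Theorem~\ref{sat}\\
DFA, three events & $O^*(2^n/n^{\omega(1)})$ & SCGH fails & Theorem~\ref{main}\\
NFA, two events & $O^*(2^n/n^{\omega(1)})$ & SCGH fails & Theorem~\ref{main}\\
NFA, two events & $O^*(2^{(1-\eps)n})$ & faster SAT for restricted circuits & Theorem~\ref{sat}\\
\bottomrule
\end{tabular}
\caption{Consequences of faster algorithms for current-state opacity of $n$-state automata. The upper bound is $O^*(2^n)$ in every row. CGH and SCGH are Hypotheses~\ref{cgh} and~\ref{scgh}.}
\label{table}
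\end{table}

\section{Preliminaries}

Logarithms are binary. A \emph{nondeterministic finite automaton} (NFA) $\A=(Q,\Sigma,\delta,I)$ consists of states $Q$, events $\Sigma$, a transition function $\delta\colon Q\times\Sigma\to2^Q$, and initial states $I\subseteq Q$. We extend $\delta$ to sets of states and sets of strings as usual. The automaton is \emph{deterministic} (a DFA) if it has one initial state and each state has at most one successor under each event.

A subset $\Gamma\subseteq\Sigma$ of events is \emph{observable}, and the projection $P\colon\Sigma^*\to\Gamma^*$ deletes all other events. The \emph{observation} of a path is the projection of its label. The \emph{estimate} after $w\in\Gamma^*$ is the set
\[
  \est(w)=\delta(I,P^{-1}(w)).
\]
By a \emph{binary NFA} we mean an NFA with two events, both observable.

Running times refer to deterministic algorithms, and $O^*$ hides a factor polynomial in the length of the input. A \emph{saving} is a nondecreasing function $f$ with $1\le f(n)\le2^n$. It is \emph{superpolynomial} if $f(n)=n^{\omega(1)}$.

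A \emph{machine} $M$ is a nondeterministic Turing machine with three tapes:
\begin{itemize}
\item a read-only tape with an input $x\in\{0,1\}^*$;
\item a \emph{main tape} of exactly $s\ge2$ cells between endmarkers, each holding one bit, initially $0$;
\item a \emph{scratch tape}, on which every computation uses $O(\log(s+|x|))$ cells.
\end{itemize}
The hidden constant may depend on $M$. The scratch tape can hold addresses, so additional heads or random access to the main tape would not change the model. The problem $\Acc(M)$ asks, given $x$ and the number $s$ in unary, whether $M$ has an accepting computation. There are $O^*(2^s)$ configurations, and so graph search solves $\Acc(M)$ in time $O^*(2^s)$. We give names to two forms of the assumption that this search is optimal.

\begin{hypo}[Configuration Graph Hypothesis (CGH)]\label{cgh}
There is a machine $M$ such that, for every superpolynomial saving $f$, the problem $\Acc(M)$ cannot be solved in time $O^*(2^s/f(s))$.
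\end{hypo}

\begin{hypo}[Strong CGH (SCGH)]\label{scgh}
The same holds when $\Acc(M)$ is restricted to instances with $|x|\le s$.
\end{hypo}

If SCGH fails, then in particular every nondeterministic linear bounded automaton that works on its $s$ input cells over the alphabet $\{0,1\}$ can be simulated in time $2^s/s^{\omega(1)}$.

For comparison, SETH asserts that no $\eps>0$ allows $k$-SAT with $v$ variables to be solved in time $O(2^{(1-\eps)v})$ for all $k$.

\section{Opacity Definitions}

We use the six notions considered in~\cite{BMO}. Throughout, $\A=(Q,\Sigma,\delta,I)$ is an NFA with observable events $\Gamma$. The central notion is the following.

\begin{definition}
Let $Q_S,Q_{NS}\subseteq Q$ be disjoint sets of secret and non-secret states. An observation $w$ is \emph{revealing} if $\est(w)$ meets $Q_S$ and avoids $Q_{NS}$. The automaton is \emph{current-state opaque} (CSO) if no observation is revealing.
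\end{definition}

Three further notions compare the observations of two families of paths.

\begin{definition}
The automaton $\A$ is
\begin{itemize}
\item \emph{language-based opaque} (LBO) for disjoint sets $L_S,L_{NS}$ of labels of paths from $I$ if $P(L_S)\subseteq P(L_{NS})$;
\item \emph{initial-state opaque} (ISO) for disjoint sets $I_S,I_{NS}\subseteq I$ if every observation of a path from $I_S$ is an observation of a path from $I_{NS}$;
\item \emph{initial-and-final-state opaque} (IFO) for disjoint sets $IQ_S,IQ_{NS}\subseteq I\times Q$ if every observation of a path whose pair of endpoints is in $IQ_S$ is an observation of a path whose pair of endpoints is in $IQ_{NS}$.
\end{itemize}
\end{definition}

In our instances of LBO, each of the two languages is specified by a set of accepting states of $\A$ itself. The last two notions protect a secret for some time after it occurs.

\begin{definition}
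Let $k\in\mathbb N\cup\{\infty\}$. The automaton is \emph{$k$-step opaque} ($k$-SO) for $Q_S,Q_{NS}$ if the following holds for all $w_1,w_2\in\Gamma^*$ with $|w_2|\le k$: if a path with observation $w_2$ starts in $\est(w_1)\cap Q_S$, then such a path also starts in $\est(w_1)\cap Q_{NS}$. The case $k=\infty$ is \emph{infinite-step opacity} (INSO).
\end{definition}

\section{Lower Bounds under the Configuration Graph Hypothesis}

Our main result says that opacity of DFAs and the search of configuration graphs admit exactly the same savings.

\begin{theorem}\label{main}
Let $f$ be a saving.
\begin{enumerate}
\item[(i)] CSO of $n$-state DFAs can be decided in time $O^*(2^n/f(n))$ if and only if $\Acc(M)$ can be solved in time $O^*(2^s/f(s))$ for every machine $M$.
\item[(ii)] CSO of $n$-state DFAs can be decided in time $O^*(2^n/f(n))$ over every fixed alphabet if and only if, for every machine $M$ and every $c>0$, the instances of $\Acc(M)$ with $|x|\le cs\log s$ can be solved in time $O^*(2^s/f(s))$.
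\item[(iii)] Suppose that CSO can be decided in time $O^*(2^n/f(n))$ for DFAs with two observable events and one unobservable event, or for binary NFAs. Then, for every machine $M$, the instances of $\Acc(M)$ with $|x|\le s$ can be solved in time $O^*(2^s/f(s))$.
\end{enumerate}
In particular, CGH holds if and only if CSO of DFAs admits no superpolynomial saving. Under SCGH, there is no such saving for either class in (iii).
\end{theorem}

Since a DFA is an NFA, the lower bounds apply to NFAs as well. They rest on the following reduction.

\begin{lemma}\label{reduction}
Fix a machine $M$. Given $x$, $s\ge2$, and $\ell\ge2$ with
\[
  72\,|x|\le(\ell-1)\,s\log s,
\]
one can construct, in time polynomial in $s+\ell$, an NFA $\N$ with $\ell$ events, all observable, and a DFA $\D$ with $\ell$ observable events and one unobservable event. Each of them has at least $s$ and at most $s+O(\log(s\ell))$ states. One state is secret, the others are non-secret, and the automaton is CSO if and only if $M$ does not accept $(x,s)$.
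\end{lemma}

\begin{proof}
Informally, the estimate serves as a memory, and a cell holds $1$ when its state belongs to the estimate. An observation spells a sequence of instructions, and a wrong instruction puts an absorbing non-secret state into the estimate. There are three obstacles. First, an absent state triggers nothing, so the automaton can verify that a cell holds $0$ but not that it holds $1$. We overcome this by counting zeros. Second, we cannot afford to give every cell its own decoder of instructions. Hence the events merely permute the cells, and only one cell, the port, reacts to instructions. Third, there are no states left for the input, and so we store it in the permutations.

We first describe an intermediate device, then program it, and finally turn it into an automaton. The four claims used along the way are proved in Appendix~\ref{app}.

\medskip\noindent\emph{The memory.}
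Let $t=\lceil s/12\rceil+1$, $\lambda=\lfloor\log t\rfloor\ge1$, and $m=4t$. Since $\log s\le\log t+4\le6\lambda$, we have $(\ell-1)t\lambda\ge|x|$. Pad $x$ with zeros to length $(\ell-1)t\lambda$ and cut it into $\lambda$-bit numbers $d_{j,i}$, indexed by $1\le j<\ell$ and $t<i\le2t$. Put $d_{j,i}=0$ for $1\le i\le t$. In all cases, $d_{j,i}\le i-1$.

For each $j$, insert the numbers $1,\dots,2t$ one by one into a list, placing $i$ after exactly $d_{j,i}$ of the earlier numbers. Let $\rho_j(i)$ be the final position of $i$. Let $\pi_j$ be the involution of $\{1,\dots,m\}$ that exchanges $i$ with $2t+\rho_j(i)$ for all $i\le2t$. Then
\begin{equation}\label{lehmer}
  d_{j,i}=\bigl|\{i'<i\mid\pi_j(i')<\pi_j(i)\}\bigr|\qquad\text{for }1\le i\le2t.
\end{equation}

The set of \emph{cells} is $K=\{p\}\cup(\{1,\dots,m\}\times\{0,1,2\})$, where $p$ is the \emph{port}. Note that $s\le3m\le s+23$. We define permutations of $K$, which act on the right and are composed from left to right:
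\begin{itemize}
\item $\beta$ fixes $p$ and maps $(i,h)$ to $(i,(h-1)\bmod3)$;
\item $\alpha_j$, for $1\le j<\ell$, exchanges $p$ with $(1,0)$, exchanges $(i,1)$ with $(i+1,0)$ for $i<m$, exchanges $(i,2)$ with $(\pi_j(i),2)$ for all $i$, and fixes $(m,1)$.
\end{itemize}
Both $\beta^3$ and $\alpha_j^2$ are the identity.

\medskip\noindent\emph{The controller.}
A \emph{controller} has a finite set $C$ of control states, with an initial state $q_0$ and a final state $q_f\ne q_0$, a finite tape alphabet $T\supseteq\{0,1\}$, and finitely many instructions. It works on the memory and on a circular tape of length $r>\kappa$, where $\kappa=\lceil\log(\ell-1)\rceil$. A \emph{configuration} consists of a control state, the tape content $y=y_0\cdots y_{r-1}$ listed from the head onwards, and the set $S\subseteq K$ of cells that hold $1$. The other cells are \emph{empty}.

An \emph{instruction} is a tuple $\iota=(q,\tau,q',\tau',d,o,e)$, marked as either \emph{plain} or \emph{indexed}. Here $q\in C-\{q_f\}$, $q'\in C$, $\tau,\tau'\in T$, $d\in\{-1,0,1\}$, $o\in\{\op{keep},\op{check},\op{clear},\op{set}\}$, and $e\in\{0,1,2\}$. For $1\le j<\ell$, the pair $(\iota,j)$ is \emph{enabled} if
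\begin{enumerate}
\item[(E1)] the control state is $q$, and $j=1$ if $\iota$ is plain;
\item[(E2)] $y_0=\tau$, and $y_1\cdots y_\kappa$ is the $\kappa$-digit binary expansion of $j-1$ if $\iota$ is indexed;
\item[(E3)] $p\notin S$ if $o=\op{check}$.
\end{enumerate}
A step executes an enabled pair. The control state becomes $q'$. The symbol $y_0$ is replaced by $\tau'$, and then every symbol moves from its position $i$ to position $(i-d)\bmod r$. The port is removed from $S$ if $o=\op{clear}$ and added to $S$ if $o=\op{set}$. Finally, $S$ is replaced by $S\beta^e\alpha_j$.

\medskip\noindent\emph{The program.}
Every step permutes the memory, but this can be undone. Call a plain instruction \emph{idle} if it has $e=0$ and $o=\op{keep}$ and leaves the tape and the head unchanged. A plain instruction followed by an idle one permutes the memory by $\beta^e\alpha_1\alpha_1=\beta^e$. We may therefore program the controller as an ordinary nondeterministic Turing machine that leaves the memory alone, except when it issues one of the following commands:
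\begin{itemize}
\item check, clear, or set the port;
\item apply $\beta$ or $\alpha_1$ to the memory;
\item apply $\alpha_j$, after writing the digits of $j-1$ next to the head.
\end{itemize}
A failed check blocks the run. The initial tape $y^0$ contains an endmarker and the binary expansions of $s$, $\ell$, and $|x|$, followed by blanks. All routines below use a constant number of variables of $O(\log(s\ell))$ bits, and their instructions do not depend on $x$, $s$, or $\ell$. We say that a routine \emph{performs} a task if it has a run that finishes and every run that finishes has the stated effect.

\begin{claim}\label{address}
Given the name of a cell, the controller can check, clear, or set this cell while leaving all other cells unchanged.
\end{claim}

The controller keeps a variable $z$ equal to the number of empty cells. Initially $S=\emptyset$ and $z=3m+1$.

\begin{claim}\label{read}
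If $z=|K-S|$, the controller can perform the reading of a given cell without changing $S$. It can also perform the writing of a given bit to a given cell so that $z=|K-S|$ still holds.
\end{claim}

\begin{claim}\label{input}
If $z=|K-S|$, the controller can perform the reading of a given bit of $x$ without changing $S$ or $z$.
\end{claim}

With these routines, the controller simulates $M$ step by step. It keeps the main tape in the lexicographically first $s$ cells of $K-\{p\}$. It keeps the state, the head positions, and the scratch tape of $M$ on its own tape. As $|x|\le\ell s^2$, a length $r=O(\log(s\ell))$ is sufficient. When $M$ accepts, the controller clears all cells by Claim~\ref{address} and enters $q_f$ by an idle instruction.

Thus we have a controller that depends only on $M$. It reaches $q_f$ from $\gamma_0=(q_0,y^0,\emptyset)$ if and only if $M$ accepts $(x,s)$, and $S=\emptyset$ whenever it does so.

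\medskip\noindent\emph{The NFA.}
Give the instructions distinct numbers $\nu(\iota)\in\{0,\dots,N-1\}$ so that $\nu(\iota)\equiv e\pmod3$, where $e$ is the last component of $\iota$. The bound $N$ depends only on $M$. The events are $b,a_1,\dots,a_{\ell-1}$. The pair $(\iota,j)$ is \emph{spelled} by the string $b^{\nu(\iota)}a_j$, and a run is spelled by concatenating these strings. Let
\[
  V=(C-\{q_f\})\cup\{[i,\sigma]\mid0\le i<r,\ \sigma\in T\}\cup\{p\}.
\]
The states of $\N$ are the cells of $K-\{p\}$, copies $v^0,\dots,v^{N-1}$ of every $v\in V$, the secret state $q_f$, and a state $\bot$. We identify $v$ with $v^0$. There are $3m+O(r)$ states. The transitions are as follows.
\begin{itemize}
\item The state $\bot$ has a self-loop under every event, and $q_f$ has no outgoing transitions.
\item A cell $c\ne p$ goes to $c\beta$ under $b$ and to $c\alpha_j$ under $a_j$.
\item Under $b$, the state $v^k$ goes to $v^{k+1}$ if $k<N-1$, and to $\bot$ otherwise.
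\item Under $a_j$, the state $v^k$ goes to $\bot$ if $k$ is not the number of an instruction. If $k=\nu(\iota)$ for $\iota=(q,\tau,q',\tau',d,o,e)$, there are three cases.
  \begin{itemize}
  \item Let $v$ be a control state. If $v\ne q$, or if $\iota$ is plain and $j\ne1$, then $v^k$ goes to $\bot$. Otherwise it goes to $q'$, and also to the cell $(1,0)$ if $o=\op{set}$.
  \item Let $v=[i,\sigma]$. Then $v^k$ goes to $\bot$ if $i=0$ and $\sigma\ne\tau$, or if $\iota$ is indexed, $1\le i\le\kappa$, and $\sigma$ is not the $i$th of the $\kappa$ digits of $j-1$. Otherwise it has no successor if $q'=q_f$, and it goes to $[(i-d)\bmod r,\sigma']$ if $q'\ne q_f$. Here $\sigma'=\tau'$ for $i=0$ and $\sigma'=\sigma$ for $i\ne0$.
  \item Let $v=p$. Then $v^k$ goes to $\bot$ if $o=\op{check}$, has no successor if $o=\op{clear}$, and goes to the cell $(1,0)$ otherwise.
  \end{itemize}
\end{itemize}
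We encode a configuration $\gamma=(q,y,S)$ by the set
\[
  \enc\gamma=
  \begin{cases}
    \{q\}\cup\{[i,y_i]\mid0\le i<r\}\cup S&\text{if }q\ne q_f,\\
    \{q_f\}\cup S&\text{if }q=q_f.
  \end{cases}
\]
The set of initial states of $\N$ is $\enc{\gamma_0}$.

\begin{claim}\label{step}
Let $\gamma$ have a control state $q\ne q_f$, let $k\ge0$, and let $1\le j<\ell$. The set $\delta(\enc\gamma,b^k)$ contains $\bot$ or a copy of $q$. If $b^ka_j$ spells a pair that is enabled in $\gamma$ and leads to $\gamma'$, then $\delta(\enc\gamma,b^ka_j)=\enc{\gamma'}$. Otherwise $\bot\in\delta(\enc\gamma,b^ka_j)$.
\end{claim}

Every string is a sequence of blocks of the form $b^ka_j$, followed by a power of $b$, and $\bot$ never leaves the estimate. By Claim~\ref{step} and induction on the number of blocks,
\begin{equation}\label{key}
\parbox{0.85\textwidth}{if $w$ spells a run from $\gamma_0$ to $q_f$, then $\est(w)=\{q_f\}$; if no prefix of $w$ spells such a run, then $\est(w)$ contains a state other than $q_f$.}
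\end{equation}
Hence $\N$ has a revealing observation if and only if $M$ accepts $(x,s)$.

\medskip\noindent\emph{The DFA.}
Only copies of control states can have two successors under one event, and then one of the two is the cell $(1,0)$. Let $u$ be a new unobservable event. For every copy $g$ of a control state, add a twin $\bar g$ and a $u$-transition from $g$ to $\bar g$. Let the transitions from $g$ to $(1,0)$ start in $\bar g$ instead. The transitions are now deterministic, and each estimate has only gained the twins of its members.

Let $g_1,\dots,g_{r+2}$ be the states of the resulting estimate after the empty observation. Add fresh states $g'_1,\dots,g'_{r+2}$, joined in this order by a path of $u$-transitions. Give $g'_i$ the same outgoing observable transitions as $g_i$, and make $g'_1$ the only initial state. The estimates after nonempty observations do not change. The result is a DFA $\D$ with $O(r)$ additional states, all of which we declare non-secret. It satisfies~\eqref{key}, which completes the proof.
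\end{proof}

The next example shows the memory at work.

\begin{example}
Take a toy memory with $m=2$, which has seven cells. The sequence $\beta,\alpha_1,\beta,\alpha_1$ carries the content of $(2,1)$ through $(2,0)$, $(1,1)$, and $(1,0)$ to the port. After an operation there, the sequence $\alpha_1,\beta^2,\alpha_1,\beta^2$ returns every content to its place.

Let $S=\{(1,0),(2,1)\}$, so that $z=5$. The controller proves that $(2,1)$ holds $1$ by checking that five other cells are empty. It cannot prove the same for $(2,2)$, because only four other cells are empty. One of the five checks would fail, and in the automaton this would put $\bot$ into the estimate.
\end{example}

For the converse, we must update an estimate without keeping a second copy of it.

\begin{lemma}\label{converse}
There is a machine $M_0$ such that, if $x$ describes an instance of CSO for a DFA with $n\ge2$ states, then $M_0$ accepts $(x,n)$ if and only if the DFA is not CSO. The description has length $O(|\Sigma|\,n\log n)$.
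\end{lemma}

\begin{proof}
The input lists the transition table and the sets $I$, $\Gamma$, $Q_S$, and $Q_{NS}$. The machine guesses an observation event by event, marks the current estimate on its main tape, and accepts when the estimate meets $Q_S$ and avoids $Q_{NS}$. To close the marked set under unobservable transitions, it makes $n$ passes over these transitions and marks the target whenever the source is marked. It remains to replace the marked set by its image under the partial function $g$ given by an observable event.

Let $Z$ be the set of states on cycles of $g$. For $q\notin Z$, let the \emph{height} of $q$ be the least $k\ge1$ such that $g^k(q)$ is undefined or lies in $Z$. Heights are at most $n$. Membership in $Z$, heights, and the least state of a cycle can all be computed on the scratch tape by iterating $g$.

The machine first moves the marks on each cycle one step forward. It treats a cycle when it meets its least state, and it needs one carried bit to do so. Then it processes the states $q\notin Z$ in order of increasing height. If $q$ is marked, it unmarks $q$ and marks $g(q)$, provided that $g(q)$ is defined. The preimages of $q$ have greater height, so $q$ still has its original bit when it is processed. The state $g(q)$ has already been processed, so its new mark is never moved or removed. The marked set at the end is therefore exactly the image.
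\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Assume an algorithm for CSO with saving $f$. For (i), apply Lemma~\ref{reduction} with $\ell=2+\lceil72|x|/(s\log s)\rceil$. For (ii), apply it with $\ell=1+\lceil72c\rceil$. For (iii), apply it with $\ell=2$; its condition holds for all but finitely many instances with $|x|\le s$. In each case $s\le n\le s+O(\log(s+|x|))$. As $f$ is nondecreasing,
\[
  2^n/f(n)\le(s+|x|)^{O(1)}\cdot2^s/f(s).
\]
The time of the reduction is absorbed because $f(s)\le2^s$. The reverse implications in (i) and (ii) follow by applying the assumed algorithm to $M_0$ with $s=n$.

Finally, if CGH fails, then $\Acc(M_0)$, and hence CSO of DFAs, admits a superpolynomial saving. The other assertions about CGH and SCGH are immediate from (i) and (iii).
\end{proof}

The same automaton serves for the remaining notions of opacity.

\begin{corollary}\label{others}
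Let $f$ be a saving. If one of LBO, ISO, IFO, $k$-SO, and INSO can be decided for $n$-state NFAs in time $O^*(2^n/f(n))$, then $\Acc(M)$ can be solved in time $O^*(2^s/f(s))$ for every machine $M$. An algorithm for automata with two observable events and one unobservable event gives this conclusion for $|x|\le s$. Thus CGH, respectively SCGH, excludes superpolynomial savings for these problems.
\end{corollary}

\begin{proof}
Let $\D$ be the DFA of Lemma~\ref{reduction}, with states $Q$ and initial state $g$. By the calculation above, it suffices to express CSO of $\D$ in each notion using at most one additional state.

For LBO, let $L_S$ consist of the strings leading to $q_f$, and let $L_{NS}$ consist of the strings leading to other states. These languages are disjoint because $\D$ is deterministic, and $P(L_S)\subseteq P(L_{NS})$ says that no observation is revealing.

For $k$-SO and INSO, note that no transition leaves $q_f$. Only the empty string $w_2$ is relevant in the definition, and so both properties coincide with CSO.

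For ISO, add a second initial state $q_*$ with a self-loop under every observable event, and put $I_S=\{q_*\}$ and $I_{NS}=\{g\}$. The result is ISO if and only if no estimate of $\D$ is empty. If $M$ does not accept, then no estimate is empty by~\eqref{key}. If $M$ accepts, then some estimate is $\{q_f\}$, and one more observable event makes it empty. For IFO, use the same automaton with $IQ_S=\{(q_*,q_*)\}$ and $IQ_{NS}=\{g\}\times Q$.
\end{proof}

\section{Lower Bounds from Satisfiability}

We now connect opacity with circuit satisfiability. With two observable events, Lemma~\ref{reduction} accommodates only inputs of length $O(s\log s)$. A binary NFA can hold a much longer input in its nondeterministic transitions, at the price of more states.

\begin{lemma}\label{dense}
Fix a machine $M$. Given any $x$ and $s\ge2$, one can construct, in time polynomial in $s+|x|$, a binary NFA with at most $s+O(\log s+\sqrt{|x|})$ states that is CSO if and only if $M$ does not accept $(x,s)$.
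\end{lemma}

\begin{proof}
We modify the construction of $\N$ for $\ell=2$. Build the memory as for the empty input, and use a tape of length $r=O(\log(s+|x|))$. Let $R=\lceil\sqrt{|x|}\,\rceil+1$, and write $x$, padded with zeros, into a matrix $X$ with rows and columns indexed by $\mathbb Z_R$.

Extend the configurations by a row $i\in\mathbb Z_R$ and a set of columns $Y\subseteq\mathbb Z_R$, initially $0$ and $\emptyset$. An instruction may additionally carry one of the following operations:
\begin{itemize}
\item $\op{next}$ increments $i$;
\item $\op{load}_v$, for $v\in\{0,1\}$, replaces $Y$ by $\{h\mid X[i,h]\ne v\}$;
\item $\op{shift}$ subtracts one from every element of $Y$;
\item $\op{probe}$ changes neither $i$ nor $Y$, but is enabled only if $0\notin Y$.
\end{itemize}
The controller tracks $i$ in a variable. To read $X[i',h]$, it moves to row $i'$, guesses $v$, executes $\op{load}_v$, shifts $h$ times, and probes. The probe succeeds exactly when $X[i',h]=v$. This routine replaces that of Claim~\ref{input}.

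Add elements $\op{row}_i$ and $\op{col}_h$, for $i,h\in\mathbb Z_R$, to $V$. Add $\op{row}_i$ and all $\op{col}_h$ with $h\in Y$ to the encoding of a non-final configuration. The general rules for copies of elements of $V$ apply, and it remains to define the successors under $a_1$ of the copies with number $\nu(\iota)$. If $\iota$ probes, the copy of $\op{col}_0$ goes to $\bot$. Apart from this case, the copies have no successors if $\iota$ enters $q_f$, and otherwise they behave as follows.
\begin{itemize}
\item The copy of $\op{row}_i$ goes to $\op{row}_{i+1}$ for $\op{next}$, and to $\op{row}_i$ otherwise. For $\op{load}_v$, it also goes to every $\op{col}_h$ with $X[i,h]\ne v$.
\item The copy of $\op{col}_h$ has no successor for a load, goes to $\op{col}_{h-1}$ for $\op{shift}$, and goes to $\op{col}_h$ otherwise.
\end{itemize}
On a block that spells an instruction, the new states produce $\bot$ exactly when a probe fails. Otherwise they produce the encoding of the new values of $i$ and $Y$, or vanish if $q_f$ is entered. Thus Claim~\ref{step} and~\eqref{key} remain valid. The number of states is $3m+O(r+R)=s+O(\log s+\sqrt{|x|})$.
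\end{proof}

All circuits below have fan-in at most two and $v$ inputs. We use two published results.
\begin{itemize}
\item If, for every $c$, satisfiability of polynomial-size circuits of depth $c\log v$ can be decided in time $2^v/v^{\omega(1)}$, then NEXP is not contained in non-uniform $\mathrm{NC}^1$ (Williams~\cite{Wil}; see also~\cite{AHVW}).
\item For every $k$ and $\theta>0$, a $k$-CNF formula with $v$ variables can be transformed in time $O^*(2^{\theta v})$ into an equivalent disjunction of at most $2^{\theta v}$ formulas in $k$-CNF, each with $O(v)$ clauses (the sparsification lemma~\cite{IPZ}).
\end{itemize}

\begin{theorem}\label{sat}\leavevmode
\begin{enumerate}
\item[(i)] If CSO of $n$-state DFAs can be decided in time $O^*(2^n/f(n))$ for a superpolynomial saving $f$, then $\mathrm{NEXP}$ is not contained in non-uniform $\mathrm{NC}^1$.
\item[(ii)] Let $0<\eps,\eta<1$. If CSO of $n$-state binary NFAs can be decided in time $O^*(2^{(1-\eps)n})$, then satisfiability of circuits with at most $v^{2-\eta}$ gates and depth at most $v^{1-\eta}$ can be decided in time $2^{(1-\eps)v+o(v)}$, and SETH fails.
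\end{enumerate}
\end{theorem}

\begin{proof}
Let $x$ describe a circuit of depth $d$. A single machine decides its satisfiability with $s=v+2d$. It guesses an assignment in $v$ cells and evaluates the circuit by a depth-first traversal from the output. For each level of the current path, it stores which predecessor was chosen and the value of the first predecessor, if already known. The current level and gate fit on the scratch tape. To return to a parent, the machine follows the stored path from the output again.

For (i), let $d\le c\log v$ and $|x|=v^{O(1)}$. By Theorem~\ref{main}(i), satisfiability can be decided in time $2^{v+2d}\,v^{O(1)}/f(v)=2^v/v^{\omega(1)}$, and the theorem of Williams applies.

For (ii), we have $s=v+o(v)$ and $|x|=O(v^{2-\eta}\log v)$. The NFA of Lemma~\ref{dense} then has $v+o(v)$ states, which gives the stated time. A $k$-CNF formula with $O(v)$ clauses has a circuit of size $O(v)$ and depth $O(\log v)$. Sparsification with $\theta=\eps/2$ therefore solves $k$-SAT in time $O(2^{(1-\eps/3)v})$ for every $k$.
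\end{proof}

By Corollary~\ref{others}, the conclusion of (i) also follows from a superpolynomial saving for any of the other five notions on NFAs. The last assertion of (ii) carries no information if the reported refutations of ETH are correct. We state it only to show that the main theorem of~\cite{BMO} is a special case, now with base two and a binary alphabet.

\section{Discussion and Conclusions}

For partially observed DFAs, current-state opacity with $n$ states has the same time complexity, up to polynomial factors, as the simulation of nondeterministic machines with $n$ bits of memory. The lower bounds on time remain conditional, since CGH and SCGH are unproved. However, for DFAs over unbounded alphabets, no weaker assumption than CGH can exclude all superpolynomial savings, because that conclusion implies CGH.

The construction also applies to the basic decision problems for NFAs with accepting states.

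\begin{corollary}\label{univ}
Under CGH, none of universality, inclusion, and equivalence of NFAs with at most $n$ states can be decided in time $O^*(2^n/f(n))$ for a superpolynomial saving $f$. Under SCGH, this holds over a binary alphabet.
\end{corollary}

\begin{proof}
Make all states of the NFA $\N$ of Lemma~\ref{reduction} accepting. It is universal if and only if no estimate is empty. By~\eqref{key}, and because $q_f$ has no successors, this happens if and only if $M$ does not accept. We conclude as in the proof of Theorem~\ref{main}. For inclusion and equivalence, compare $\N$ with the universal one-state automaton.
\end{proof}

One consequence needs no hypothesis. A shortest revealing observation, like a shortest rejected string, never repeats an estimate and so has length below $2^n$. Ryzhikov~\cite{Ryz} constructed NFAs whose shortest rejected strings have length $2^n-1$ over $n$ letters and at least $2^{(n-2)/3}$ over two letters. In his automata all states are initial and accepting, a restriction that we do not impose.

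\begin{corollary}\label{length}
There is a constant $c$ such that, for all sufficiently large $n$,
\begin{itemize}
\item some $n$-state DFA with two observable events and one unobservable event is not CSO but has no revealing observation shorter than $2^n/n^c$;
\item some $n$-state binary NFA is not universal but accepts all strings shorter than $2^n/n^c$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $M$ count through all $2^s$ contents of its main tape and then accept. Apply Lemma~\ref{reduction} with the empty input and $\ell=2$. Choose $s=n-O(\log n)$ so that both automata have at most $n$ states, and pad them with isolated states. Make all states of $\N$ accepting. By~\eqref{key}, $\D$ has a revealing observation and $\N$ rejects a string, and every such observation or string has a prefix that spells a run to $q_f$. This run has at least $2^s$ steps.
\end{proof}

We leave three questions open. First, Lemma~\ref{converse} uses determinism. We do not know whether the estimate of an arbitrary NFA can be updated with only logarithmic additional space, which would extend the equivalence in Theorem~\ref{main}(i) to NFAs. Second, we do not know whether CGH implies SCGH. If it does, then a superpolynomial saving for DFAs with three events yields one for DFAs over all alphabets. Third, our instances of IFO have a product set of non-secret pairs, and so they do not address the larger cost of the known algorithms for arbitrary pairs~\cite{BMO,MO}.

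\appendix
\section{Proofs of Claims}\label{app}

\begin{proof}[Proof of Claim~\ref{address}]
For the port, the three operations are commands. Let $c=(i,h)$. The permutation $\beta^h$ maps $c$ to $(i,0)$. The permutation $\alpha_1\beta$ maps $(i',0)$ to $(i'-1,0)$ for every $i'>1$, and $\alpha_1$ maps $(1,0)$ to $p$. Hence $cW=p$, where
\[
  W=\beta^h(\alpha_1\beta)^{i-1}\alpha_1
  \qquad\text{and}\qquad
  W^{-1}=\alpha_1(\beta^2\alpha_1)^{i-1}\beta^{2h}.
\]
Using a counter, the controller applies $W$, operates on the port, and applies $W^{-1}$. The operation affects only the content that came from $c$, and afterwards every content is back in its cell. In particular, a check succeeds if and only if $c$ is empty.
\end{proof}

\begin{proof}[Proof of Claim~\ref{read}]
To read a cell $c$, the controller guesses its value. If the guess is $0$, it checks $c$, which succeeds exactly when the guess is right. If the guess is $1$, it goes once through the cells of $K-\{c\}$. For each of them, it chooses whether to skip it or to check it, and it counts the checks. At the end, it blocks unless the count equals $z$.

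If $c\in S$, then all $z$ empty cells lie in $K-\{c\}$, and the run that checks exactly these cells finishes. If $c\notin S$, then only $z-1$ empty cells lie there, and no run with the guess $1$ finishes. By Claim~\ref{address}, checks do not change $S$.

To write a bit, the controller reads the old value, sets or clears the cell, and adds the old value minus the new value to $z$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{input}]
Permuting the memory does not change the number of empty cells, so Claim~\ref{read} remains available after $\alpha_j$ has been applied. Given $j$, $i$, and $i'$, the controller tests whether $\pi_j(i)=i'$ as follows. It reads and saves the bit in the cell $(i,2)$. Then, for $v=0$ and for $v=1$, it writes $v$ to $(i,2)$, applies $\alpha_j$, reads $(i',2)$, and applies $\alpha_j$ again. Finally, it writes the saved bit back. Since $\alpha_j^2$ is the identity, this restores $S$ and $z$.

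In each of the two rounds, the bit read is the one that the cell $(\pi_j(i'),2)$ held just after $v$ was written. The two bits differ if and only if this cell is $(i,2)$, that is, if and only if $\pi_j(i)=i'$.

By trying all $i'$, the controller computes any value $\pi_j(i)$. With one more loop and a counter, it computes any number $d_{j,i}$ from~\eqref{lehmer}. The requested bit of $x$ is a digit of one of these numbers. The indices of this number and of the digit are obtained from the position of the bit by integer division.
\end{proof}

\begin{proof}[Proof of Claim~\ref{step}]
If $k\ge N$, then $q^0$ reaches $\bot$ under $b^k$, and $b^ka_j$ spells no pair, so the claim holds. Let $k<N$. Reading $b^k$ moves every $v\in\enc\gamma\cap V$ to $v^k$. It moves $S-\{p\}$ to $(S-\{p\})\beta^k$, which does not contain $p$ because $\beta$ fixes $p$. In particular, $q^k$ is reached. If $k$ is not the number of an instruction, then $q^k$ goes to $\bot$ under $a_j$.

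Now let $k=\nu(\iota)$, and let $q'$, $o$, and $e$ be the corresponding components of $\iota$. If (E1) fails, then $q^k$ goes to $\bot$ under $a_j$. If (E2) fails, then some $[i,y_i]^k$ with $0\le i\le\kappa$ goes to $\bot$. If (E3) fails, then $p^k$ is present and goes to $\bot$.

Suppose that all three conditions hold. Then no state goes to $\bot$. The state $q^k$ yields $q'$. The states $[i,y_i]^k$ yield the encoding of the new tape if $q'\ne q_f$, and they vanish otherwise. Since $k\equiv e\pmod3$, the cells other than the port yield $(S-\{p\})\beta^e\alpha_j$. Lastly, the cell $(1,0)=p\beta^e\alpha_j$ is produced by $q^k$ if $o=\op{set}$, and by $p^k$ if $p\in S$ and $o\in\{\op{keep},\op{set}\}$. Thus it is produced exactly when the port holds $1$ after the operation $o$. Together, these states form $\enc{\gamma'}$.
\end{proof}

\end{document}
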